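# A Short Proof of Gauss-Optimality for Cumulant Estimators, Including the One That Beats $\overline{x^3}$

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the main result of Schefczik and Hägele on unbiased cumulant estimators with least variance for Gaussian data. Their third order estimator for an average-free variable lowers the variance of $\overline{x^3}$ by a factor approaching $5/2$ and was found by computer algebra. We write every competing estimator as a sum of four uncorrelated terms, so that the optimum follows by completing one square. The same square settles $C_3(x,x,z)$, and the other optimality statements follow from orthogonality alone. The proof also corrects the published formula, which is biased as printed and should read $\big((m+4)\overline{x^3}-3m\,\overline{x^2}\,\overline{x}\big)/(m+1)$. As side results, we prove the conjectured optimality of the reduced fourth order estimators for independent centered Gaussians, and we show that the corrected estimator is optimal among all unbiased scale-equivariant estimators.

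**Index Terms**—bias, cumulant, Hermite polynomial, k-statistics, minimum variance, U-statistics.

## I. Introduction

Cumulants of order three and four measure how far a signal is from being Gaussian. They underlie independent component analysis [1] and polyspectra [2], and in practice they must be estimated from $m$ independent and identically distributed samples. We write $\langle\cdots\rangle$ for the expectation, $\overline{\cdots}$ for the sample mean, and $V$ for the variance. Replacing expectations by sample means produces a bias. Bessel's factor $m/(m-1)$ removes it at second order, and Fisher's k-statistics [3] remove it at every order. Halmos [4] and Tukey [5] based such corrections on averages over distinct sample indices; see [6] for a multivariate account.

When some means are known to vanish, there are many unbiased estimators to choose from. A short one for the fourth cumulant was studied in [7], [8]. Pukelsheim [9] and McCullagh and Pregibon [10] determined the unbiased cubic and quartic estimators with least Gaussian variance in linear models, of which a known zero mean is the case without regressors. The explicit solution in [10] inverts matrices of order $m^3$ and $m^4$ algebraically. Schefczik and Hägele [11] treated several variables with various vanishing moments. They inverted moment matrices, expanded the variances recursively over partitions, and minimized by computer algebra.

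Here we prove their result by hand. A *candidate* for a cumulant is a linear combination of products $\overline{p_1}\cdots\overline{p_k}$, where the monomials $p_j$ multiply to the product of the cumulant's arguments. The coefficients may depend only on $m$, and the candidate must be unbiased for every distribution that obeys the given conditions. It is *Gauss-optimal* if no candidate has smaller variance when the distinct variables are independent centered Gaussians (circular ones, if complex). For $m\ge2$ the result has three parts.

**(A)** *For $\langle x\rangle=0$, the unique Gauss-optimal estimator of $C_3(x,x,x)$ and its Gaussian variance are*

$$c_3^{\rm(c,Go)}=\frac{(m+4)\overline{x^3}-3m\,\overline{x^2}\,\overline{x}}{m+1},\qquad mV=\frac{6(m+4)}{m+1}\langle x^2\rangle^3. \tag{1}$$

*The gain in variance over $\overline{x^3}$ increases with $m$ to $5/2$.*

**(B)** *For $\langle x\rangle=\langle z\rangle=0$, the unique Gauss-optimal estimator of $C_3(x,x,z)$ and its Gaussian variance are*

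$$c_3^{\rm(h,Go)}=\frac{(m+2)\overline{x^2z}-m\,\overline{x^2}\,\overline{z}}{m+1},\qquad mV=\frac{2(m+2)}{m+1}\langle x^2\rangle^2\langle z^2\rangle. \tag{2}$$

*The gain over $\overline{x^2z}$ increases with $m$ to $3/2$.*

**(C)** *The estimators (1), (2), and those of Table I are unbiased and consistent. All of them except $\overline{x^3}$ and $\overline{x^2z}$ are Gauss-optimal.*

Part (C) includes the reduced fourth order estimators of several variables, whose optimality was left as a conjecture in [11].

Two claims of [11] are false as printed, and the statement above corrects them. First, (1) appears there, and again in [12], as $\overline{x^3}-\frac{3(m-1)}{m+1}\overline{x^2}\,\overline{x}$. This is biased, because $\langle\overline{x^2}\,\overline{x}\rangle=\langle x^3\rangle/m$. The minimization posed in [11] has the solution (1), with exactly the variance reported there. Second, the optimality claimed in case (e) fails for Gaussians with nonzero mean, as we show in Section V.

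The tools we use are classical. They are the distinct-index averages of [4], [5], the orthogonality underlying Hoeffding's variance formula [13], and Hermite polynomials. Donzelli *et al.* [14] used $x^3-3\sigma^2x$ to explain the drop of $mV$ from $15\sigma^6$ to $6\sigma^6$ when $\sigma^2$ is known or $m\to\infty$. Our contribution is the observation that these tools together diagonalize the problem exactly for unknown $\sigma^2$ and finite $m$. The core of the proof of (A) consists of (11), (12), and (16). The non-Gaussian variance formulas and the recursions in the appendices of [11] are not needed and are not rederived.

Sections II and III describe all candidates. Section IV finds their variances and Section V the optima. A numerical check and the proof of consistency follow in Sections VI and VII. Appendix A rewrites Table I in sample means. Appendix B extends (A) beyond polynomial estimators.

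## II. Cumulants

We assume that moments up to order $2n$ exist. The cumulant of $n$ arguments is

$$C_n=\sum\gamma_k\,\langle p_1\rangle\cdots\langle p_k\rangle,\qquad \gamma_k=(-1)^{k-1}(k-1)!. \tag{3}$$

The sum runs over all partitions of the arguments into blocks, $k$ is the number of blocks, and $p_j$ is the product of the variables in block $j$.

Let $p(i)$ be the value of a function $p$ on sample $i$, and put $m_k=m(m-1)\cdots(m-k+1)$. For $k\le m$ define the *bracket*

$$[p_1,\dots,p_k]=\frac1{m_k}\sum_{i_1,\dots,i_k\ \text{distinct}}p_1(i_1)\cdots p_k(i_k). \tag{4}$$

It is symmetric and linear in each entry, an entry $1$ may be deleted, and $[p]=\overline p$. Since different samples are independent,

$$\big\langle[p_1,\dots,p_k]\big\rangle=\langle p_1\rangle\cdots\langle p_k\rangle. \tag{5}$$

Brackets and products of sample means span the same space. In one direction, multiply out $\overline{p_1}\cdots\overline{p_k}$ and sort the terms by which indices coincide. In the other, note that an additional index either is new or equals one of the old ones, so that for $k<m$

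$$(m-k)[p,q_1,\dots,q_k]=m\,\overline p\,[q_1,\dots,q_k]-\sum_{j=1}^k[q_1,\dots,pq_j,\dots,q_k]. \tag{6}$$

In particular,

$$(m-1)[p,q]=m\,\overline p\;\overline q-\overline{pq}. \tag{7}$$

## III. Estimators for $C_2$, $C_3$, and $C_4$

By (3) and (5), the *full estimator*

$$c_n^{\rm(a)}=\sum\gamma_k\,[p_1,\dots,p_k] \tag{8}$$

is unbiased. Now suppose that certain moments are known to vanish. Call a bracket *null* if the conditions force one of its entries to have zero mean. Deleting the null brackets from (8) does not change the expectation. What remains is the unbiased *reduced estimator* $c^{\rm red}$ of Table I.

**TABLE I. Full and reduced estimators**

| Conditions | $C_2$ | $C_3$ | $C_4$ |
|---|---|---|---|
| (a) none | $[xy]-[x,y]$ | (8) | (8) |
| (b) all arguments equal $x$ | $[x^2]-[x,x]$ | (8) | (8) |
| (c) as (b), $\langle x\rangle=0$ | $[x^2]$ | $[x^3]$ | $[x^4]-3[x^2,x^2]$ |
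| (d) all means zero | $[xy]$ | $[xyz]$ | $D$ |
| (e) $\langle x\rangle=0$ | $[xy]$ | $[xyz]-[xy,z]-[xz,y]$ | $D-\sum_{\rm cyc}([xyz,w]-2[xy,z,w])$ |
| (f) $\langle x\rangle=\langle y\rangle=0$ | – | $[xyz]-[xy,z]$ | $D-[xyz,w]-[xyw,z]+2[xy,z,w]$ |
| (g) $\langle x\rangle=\langle y\rangle=\langle z\rangle=0$ | – | – | $D-[xyz,w]$ |
| (h) as (d), $y=x$ | – | $[x^2z]$ | – |
| (j) as (d), pairwise uncorrelated | – | $[xyz]$ | $[xyzw]$ |
| (ca) $\langle a\rangle=\langle b\rangle=\langle ab\rangle=\langle ab^*\rangle=0$ | – | – | $[aa^*bb^*]-[aa^*,bb^*]$ |
| (cb) $\langle a\rangle=\langle b\rangle=\langle ab\rangle=0$ | – | – | $[aa^*bb^*]-[aa^*,bb^*]-[ab^*,a^*b]$ |
| (cc) $\langle b\rangle=\langle ab\rangle=\langle ab^*\rangle=0$ | – | – | $c_3^{\rm(a)}(a,a^*,bb^*)$ |
| (cd) $\langle a\rangle=\langle ab\rangle=\langle ab^*\rangle=0$ | – | $[aa^*b]-[aa^*,b]$ | – |

The labels follow [11]; the remaining case (i), for which no optimality is claimed there, is treated in Appendix A. Here $D=[xyzw]-[xy,zw]-[xz,yw]-[xw,yz]$, and $\sum_{\rm cyc}$ permutes $y,z,w$ cyclically. The last four rows refer to $C_4(a,a^*,b,b^*)$ and $C_3(a,a^*,b)$ for complex $a,b$. Each estimator requires $m$ to be at least the length of its longest bracket.

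The candidates are exactly the estimators

$$c=c^{\rm red}+\text{a linear combination of null brackets}, \tag{9}$$

where brackets with more than $m$ entries are omitted. This is the family over which [11] minimizes. For (A) and (B) the claim is immediate: the only non-null bracket is $[x^3]$ or $[x^2z]$, and unbiasedness forces its coefficient to be $1$.

In general, the expectations (5) of the non-null brackets are distinct monomials in the moments left free by the conditions. These moments vary over an open set. To see this, start from the uniform density on a centered cube, which satisfies the conditions, and add a small polynomial of degree at most $n$. The Gram matrix of the monomials is invertible, so any small change of the moments of orders $1$ to $n$ can be produced at fixed total mass. A polynomial that vanishes on an open set is zero, also when its arguments include complex numbers and their conjugates. Unbiasedness therefore fixes the coefficient of every non-null bracket.

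## IV. The Variances of Estimators

One rule gives all the variances we need. Take a family of functions of one sample that have zero mean and are mutually orthogonal. Then *brackets with different unordered lists of entries from this family are uncorrelated, and*

$$V([f_1,\dots,f_k])=\frac{s}{m_k}\,\langle|f_1|^2\rangle\cdots\langle|f_k|^2\rangle, \tag{10}$$

*where $s$ is the number of permutations that leave the list unchanged.*

Indeed, for two terms $t,t'$ of sums of the form (4), the expectation $\langle t\,t'^*\rangle$ factorizes over the samples. It vanishes unless both terms place the same functions on the same samples. Within one bracket, each of the $m_k$ terms has $s$ such partners. This proves the rule.

Now let the distinct variables be independent real centered Gaussians. Candidates are homogeneous in each variable, so we may assume unit variances. By parity and $\langle x^4\rangle=3$, $\langle x^6\rangle=15$, the functions

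$$x,\qquad h_2=x^2-1,\qquad h_3=x^3-3x$$

have zero mean, are orthogonal, and have mean squares $1,2,6$. The general candidate for $C_3(x,x,x)$ is

$$\begin{aligned}c&=[x^3]+\alpha[x^2,x]+\beta[x,x,x]\\&=[h_3]+(3+\alpha)[x]+\alpha[h_2,x]+\beta[x,x,x].\end{aligned} \tag{11}$$

The four terms of the second line are uncorrelated, and (10) gives

$$mV(c)=6+(3+\alpha)^2+\frac{2\alpha^2}{m-1}+\frac{6\beta^2}{(m-1)(m-2)}. \tag{12}$$

For $C_3(x,x,z)$ we use the orthogonal family $x,z,xz,h_2,h_2z$. The general candidate is

$$\begin{aligned}c&=[x^2z]+\alpha[x^2,z]+\delta[xz,x]+\beta[x,x,z]\\&=[h_2z]+(1+\alpha)[z]+\alpha[h_2,z]+\delta[xz,x]+\beta[x,x,z],\end{aligned} \tag{13}$$

and therefore

$$mV(c)=2+(1+\alpha)^2+\frac{2\alpha^2+\delta^2}{m-1}+\frac{2\beta^2}{(m-1)(m-2)}. \tag{14}$$

For $m=2$ the terms with $\beta$ are absent from (11)–(14).

Finally, if all arguments are distinct, the monomials $x,y,xy,xyz,\dots$ already have zero mean and are orthonormal. A candidate in which the bracket of the partition $\pi$, with $|\pi|$ blocks, has coefficient $\lambda_\pi$ thus satisfies

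$$V(c)=\sum_\pi\frac{\lambda_\pi^2}{m_{|\pi|}}. \tag{15}$$

## V. Gauss-Optimal Estimators

In (12) and (14) the best choice is $\beta=\delta=0$. With $\nu=3$ and $\nu=1$, respectively, the part that depends on $\alpha$ is

$$(\nu+\alpha)^2+\frac{2\alpha^2}{m-1}=\frac{2\nu^2}{m+1}+\frac{m+1}{m-1}\left(\alpha+\nu\,\frac{m-1}{m+1}\right)^2. \tag{16}$$

The unique optima are therefore

$$[x^3]-\frac{3(m-1)}{m+1}[x^2,x]\qquad\text{and}\qquad[x^2z]-\frac{m-1}{m+1}[x^2,z],$$

with $mV=6+18/(m+1)$ and $mV=2+2/(m+1)$. By (7) these are (1) and (2). Setting all parameters to zero gives $mV(\overline{x^3})=15$ and $mV(\overline{x^2z})=3$. **This proves (A) and (B).**

The formula printed in [11] has the correct $\alpha$, but attaches it to $\overline{x^2}\,\overline x$ instead of $[x^2,x]$. Fisher's $k_3$ is the choice $\alpha=-3$, $\beta=2$, for which (12) gives $6m^2/((m-1)(m-2))$. It beats $\overline{x^3}$ exactly when $m\ge5$.

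We turn to the optimality claims of (C). In rows (a) and (b) there are no null brackets, so the full estimator is the only candidate. In rows (d)–(g) and (j), the sum (15) is smallest when all null brackets have coefficient zero, which is the reduced estimator. At third order, (15) also gives

$$mV=1,\qquad\frac m{m-1},\qquad\frac{m+1}{m-1},\qquad\frac{m^2}{(m-1)(m-2)}$$

for rows (d), (f), (e), and (a), respectively.

The other rows follow from a symmetry, which also covers further Gaussian distributions. Let $t$ be a term of a null bracket. Suppose that some change of one sample preserves the distribution, fixes $c^{\rm red}$, and multiplies $t$ by a constant other than $1$. Then $\langle c^{\rm red}t^*\rangle=0$. If this holds for every such $t$, then every combination $u$ of null brackets satisfies

$$V(c^{\rm red}+u)=V(c^{\rm red})+V(u),$$

and $c^{\rm red}$ is optimal. This is the usual covariance criterion [15]. The required changes are as follows.

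- **Orders two and four in rows (c), (d).** Every null bracket has a single variable as an entry. Negate the sample that carries it. All entries of $c^{\rm red}$ have even degree, so $c^{\rm red}$ is fixed. This works for all centered Gaussians, correlated or not.
- **Rows (ca), (cc), (cd).** For jointly Gaussian $a,b$, the conditions imply independence. Every null bracket separates a variable known to be average-free from its conjugate, whereas $c^{\rm red}$ never does. Negate that variable in one of the two samples involved. This works for all Gaussians that obey the conditions.
- **Row (cb).** Every null bracket has a single variable or $ab$ as an entry. In the corresponding sample replace $(a,b)$ by $({\rm i}a,{\rm i}b)$. This works for all jointly circular Gaussians, including those with $\langle ab^*\rangle\ne0$.
- **Order three in row (f).** The null brackets are those that separate $x$ from $y$. Negate $(x,y)$ in the sample that carries $x$. This extends the result above to any mean of $z$.

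**All optimality claims of (C) are now proved.**

The estimators $c_3^{\rm(f)}$ and $c_3^{\rm(cd)}$ have the form $[pq]-[p,q]$ with independent $p,q$. Centering $p$ and $q$ leaves this expression unchanged, so for arbitrary means (10) gives

$$mV=\frac m{m-1}V(p)V(q). \tag{17}$$

In row (cd), $V(p)=V(aa^*)=\langle aa^*\rangle^2+|\langle a^2\rangle|^2$. The value $2\langle aa^*\rangle^2$ in [11] is the one for real $a$.

Centering cannot be dropped in rows (e) and (g). Let $y=y'+\mu$, with $x,y'$ independent standard Gaussians. Then

$$[xy]+\alpha[x,y]=[xy']+(1+\alpha)\mu[x]+\alpha[x,y']$$

has $mV=1+(1+\alpha)^2\mu^2+\alpha^2/(m-1)$. For $\mu\neq0$ the minimum is not at $\alpha=0$, and no candidate is best for all $\mu$.

Similarly, a mean $\mu$ of $y$ adds $-\mu[x,z]$ to $c_3^{\rm(e)}$, and a mean $\mu$ of $w$ adds $-\mu([xy,z]+[xz,y]+[yz,x])$ to $c_4^{\rm(g)}$. The covariance with the null bracket $[x,yz]$ or $[xyw,z]$, respectively, is then $-\mu^2/m_2$. Adding a small positive multiple of that bracket lowers the variance.

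## VI. Numerical Example for Estimating $C_3(x,x,x)$

For $m=2$, formula (1) becomes $c=\frac12(x_1-x_2)^2(x_1+x_2)$. For standard Gaussian samples, the sum and the difference are independent with variance $2$. Hence $V(c)=\frac14\cdot12\cdot2=6$, in agreement with (1).

Now let $x$ take the values $-1$ and $2$ with probabilities $2/3$ and $1/3$, so that $\langle x\rangle=0$ and $C_3=2$. Then $c=9/2$ with probability $4/9$ and $c=0$ otherwise, which gives $\langle c\rangle=2$. The uncorrected formula equals $c/2$ and has expectation $1$.

## VII. Consistency

For any distribution, two terms of the sum (4) are independent unless they share an index. This happens for a fraction of at most $k^2/m$ of all pairs. The Cauchy–Schwarz inequality then gives

$$V([p_1,\dots,p_k])\le\frac{k^2}{m}\,\langle|p_1|^2\rangle\cdots\langle|p_k|^2\rangle.$$

Each of our estimators is unbiased and is a combination of finitely many brackets with coefficients bounded in $m$. It therefore converges in mean square to its cumulant. **This completes the proof of (C).**

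## VIII. Conclusion

Written in brackets, the estimators of [11] are unbiased by inspection. With orthogonal entries, their Gaussian variances are sums of squares. Equation (11) also explains the optimum for $C_3(x,x,x)$. The estimator $\overline{x^3}$ contains the pure noise term $3\overline x$. Cancelling it with $[x^2,x]$ introduces the new noise term $[h_2,x]$, and the factor $(m-1)/(m+1)$ balances the two.

## Appendix A. Estimators in Terms of Sample Means

This appendix identifies Table I with the formulas of [11]. Most entries have the form $[p]-\sum_{j=1}^{\ell}[q_j,r_j]$ with $q_jr_j=p$ and $0\le\ell\le4$. By (7), such an entry equals

$$\frac{(m-1+\ell)\,\overline p-m\sum_j\overline{q_j}\;\overline{r_j}}{m-1}.$$

For the others, (6) gives

$$(m-1)(m-2)[p,q,r]=m^2\,\overline p\;\overline q\;\overline r-m(\overline{pq}\;\overline r+\overline{pr}\;\overline q+\overline{qr}\;\overline p)+2\,\overline{pqr}. \tag{18}$$

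Inserting (7) and (18) in rows (e) and (f) yields

$$\begin{aligned}(m-1)(m-2)\,c_4^{\rm(e)}={}&(m+1)(m+2)\overline{xyzw}\\&-m\sum_{\rm cyc}\big((m+2)\overline{xyz}\;\overline w+m\,\overline{xy}\;\overline{zw}-2m\,\overline{xy}\;\overline z\;\overline w\big),\\(m-1)(m-2)\,c_4^{\rm(f)}={}&(m^2+2m-4)\overline{xyzw}-m(m-2)(\overline{xz}\;\overline{yw}+\overline{xw}\;\overline{yz})\\&-m^2(\overline{xyz}\;\overline w+\overline{xyw}\;\overline z+\overline{xy}\;\overline{zw}-2\,\overline{xy}\;\overline z\;\overline w).\end{aligned}$$

For $n\ge2$, the full estimator (8) is unchanged when a constant is added to an argument. Indeed, set that argument equal to $1$. Each bracket with $k$ entries in the other arguments then occurs $k$ times with coefficient $\gamma_k$ and once with coefficient $\gamma_{k+1}=-k\gamma_k$, so everything cancels.

We may therefore subtract the sample means first. For data centered in this way, put $Q=\overline{xyzw}$ and $P=\sum_{\rm cyc}\overline{xy}\;\overline{zw}$. Equations (6), (7), and (18) give

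$$c_3^{\rm(a)}=\left(1+\frac3{m-1}+\frac4{(m-1)(m-2)}\right)\overline{xyz}=\frac{m^2\,\overline{xyz}}{(m-1)(m-2)},$$

$$c_4^{\rm(a)}=Q+\frac{7Q-mP}{m-1}+\frac{6Q-mP}{(m-1)(m-2)}\left(4+\frac6{m-3}\right)=\frac{m^2\big((m+1)Q-(m-1)P\big)}{(m-1)(m-2)(m-3)}.$$

These also cover rows (b) and (cc).

Case (i) assumes only $\langle xy\rangle=\langle x\rangle\langle y\rangle$. Then $[xy,z]$ and $[x,y,z]$ have the same expectation. For $m\ge3$, an unbiased estimator of $C_3(x,y,z)$ is therefore

$$\begin{aligned}&[xyz]-[xz,y]-[yz,x]+\frac{[xy,z]+(m-2)[x,y,z]}{m-1}\\&\qquad=\frac{m^2}{(m-1)^2}\big(\overline{xyz}-\overline{xz}\;\overline y-\overline{yz}\;\overline x+\overline x\;\overline y\;\overline z\big).\end{aligned}$$

It is consistent by Section VII. The prefactor $m/(m-2)$ printed in [11] should be replaced by this one.

## Appendix B. Optimality Beyond Polynomial Estimators

Some restriction on the competitors in (A) is necessary. The unbiased estimator $\overline{x^3}-3\overline x$ attains $mV=6$ if the Gaussian happens to have variance $1$. We show that it suffices to require the estimator to respect a change of units.

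Let $T$ be any real measurable function of the samples with $T(\lambda x_1,\dots,\lambda x_m)=\lambda^3T(x_1,\dots,x_m)$ for $\lambda>0$. Assume that $T$ has finite Gaussian variance and is unbiased for $C_3(x,x,x)$ whenever $\langle x\rangle=0$. With $c=c_3^{\rm(c,Go)}$, we claim that for centered Gaussian data

$$V(T)=V(c)+\langle(T-c)^2\rangle. \tag{19}$$

All expectations below refer to the standard Gaussian density $\varphi$. We perturb it as in the proof of the Cramér–Rao bound. If $g$ is bounded and $\langle g\rangle=\langle xg\rangle=0$, then $(1+\varepsilon g)\varphi$ is an average-free density for small $\varepsilon$. Unbiasedness gives $\langle T\prod_i(1+\varepsilon g(x_i))\rangle=\varepsilon\langle x^3g\rangle$, and comparing the terms linear in $\varepsilon$ gives $m\langle T\,\overline g\rangle=\langle x^3g\rangle$.

Take $g=x^3-a_Rx$ for $|x|\le R$ and $g=0$ elsewhere, with $a_R$ chosen so that $\langle xg\rangle=0$. As $R\to\infty$, we have $a_R\to3$ and $g\to h_3$ in mean square. Hence

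$$m\,\big\langle T\,(\overline{x^3}-3\overline x)\big\rangle=6.$$

The squared length $r^2=m\overline{x^2}$ of the sample vector is independent of its direction. It is chi-square distributed with $m$ degrees of freedom, so $\langle r^6\rangle=(m+4)\langle r^4\rangle$. Since $T\overline x$ is $r^4$ times a function of the direction,

$$\big\langle T\,m\overline{x^2}\,\overline x\big\rangle=(m+4)\langle T\overline x\rangle.$$

By (1), the last two equations give $m\langle Tc\rangle=6(m+4)/(m+1)$ for every such $T$, including $T=c$. Thus $T-c$ is orthogonal to $c$. Both have mean zero, and (19) follows.
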